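# When pre-training breaks LoRA fine-tuning: a sharp calibration threshold in softmax attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong pre-training is known to delay low-rank adaptation (LoRA) in single-index models. In transformers, it has also been observed to lower the accuracy reached at convergence. We prove this stronger effect for a softmax attention head on long-context retrieval, and locate exactly where it starts. Along pre-training, the source risk strictly decreases and every checkpoint admits a rank-one adapter solving the downstream task. Yet the final risk of LoRA gradient flow jumps from nearly zero to chance as soon as attention becomes overconfident on the downstream data. Beyond this point the rank needed is an explicit fraction of the dimension, whereas full fine-tuning always succeeds. We also determine the exact sample complexity of one-pass mini-batch LoRA, optimized over all losses, label transformations and optimizers. For weak shared cues, its exponent in the context length is smallest at the same checkpoint, and can later exceed the exponent obtained without pre-training.

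## 1 Introduction

Fine-tuning begins with the choice of a checkpoint, and the default is the one trained longest. Springer *et al.* [1] found that this can be the wrong choice, a phenomenon they called *catastrophic overtraining*. The choice matters especially for LoRA [2], which freezes a pre-trained matrix $W_0$ and trains only the factors of a rank-$R$ correction,
$$W=W_0+U\Omega .$$

Nwemadji, Loureiro and Barbier [3] studied this question in single-index models, with a pre-trained weight equal to $\mu$ times the target. They showed that increasing $\mu$ can lengthen the initial search phase. For common activations the effect is a delay, after which the target is recovered. Their vision-transformer experiments show more: late checkpoints *converge* to a worse downstream accuracy. They leave a theory of attention-based LoRA dynamics open.

In this work we give such a theory for one attention head that must retrieve one of $L$ tokens in dimension $d$. Pre-training teaches the head to match tokens to the query. In the downstream task this cue is weaker, and a new rank-one cue must be learned. We obtain three **main results**.

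- **A sharp threshold for permanent failure.** Let $W_\star$ be the downstream target. At every rank $R=o(d)$, LoRA gradient flow solves the task if $\|W_0\|_F^2\le\langle W_0,W_\star\rangle$. If this inequality fails by any fixed factor, the flow never beats the zero predictor (Theorem 1). Equality means that the pre-trained attention is calibrated on the downstream data. Pre-training produces a multiple $\mu$ of the source target, and crosses this boundary at a value $\mu_c<1$.
- **The critical rank.** For $\mu>\mu_c$, the boundary between success and failure is $R/d=1-\mu_c^2/(2\mu-\mu_c)^2$. Full fine-tuning succeeds from every checkpoint (Theorem 2).
- **The cost for every loss and optimizer.** We compute the optimal learning curve of one-pass mini-batch LoRA exactly (Theorem 3). For weak shared cues, the number of samples is $dL^{E+o(1)}$, where the explicit exponent $E$ is minimized at $\mu_c$ and can be arbitrarily close to $2$ for late checkpoints. Without pre-training, $E=1$ (Theorem 4).

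**Additional related work.** The closest work besides [3] is that of Duranthon, Boncoraglio and Zdeborová [4]. They characterize the rank-one empirical risk minimizer in an attention model with a bounded number of tokens. There, pre-training acts essentially through an effective noise given by the squared distance to the target, and a scalar recalibration can reduce this noise. We study the dynamics on long contexts, where distance does not decide the outcome. Existing accounts of overtraining rely on parameter sensitivity [1] or on sharpness and forgetting [5]. Conditions for a benign LoRA landscape are given in [6, 7], and sample complexities for training attention from scratch in [8, 9].

Our data model is a version of single-location regression [10, 11] with a query-dependent cue. The long-context estimates use Derrida's random energy model [12], applied to softmax retrieval and attention in [13, 14]. Calibration is the Nishimori condition, whose role in the Bayes optimality of softmax is noted in [11]. Optimizing per-example weights in online learning goes back to Kinouchi and Caticha [15]. Bounding the information gained by an adaptive algorithm through its current overlap appears in [16].

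## 2 Setting

An example consists of a query $q\sim\mathcal N(0,I_d)$, tokens $x_1,\dots,x_L\in\mathbb R^d$, and independent uniform values $z_1,\dots,z_L\in\{\pm1\}$. One token, the *needle*, sits at a hidden uniform position $I$ and carries the label. Given $(q,I)$, the tokens are independent and
$$x_i\sim\mathcal N(\mathbf 1_{i=I}\,k_\star,\ I_d),\qquad k_\star=\theta\omega_\star+M^\top q,\qquad y=z_I. \tag{1}$$
The matrix $M$ describes the old cue. The unknown unit vector $\omega_\star$ is the new cue, and $\theta$ is its strength.

We write $W=(w;V)\in\mathbb R^{(d+1)\times d}$ for the matrix with first row $w^\top$ and remaining block $V$. The head predicts
$$\hat y=\sum_ip_iz_i,\qquad p=\operatorname{softmax}(\ell),\qquad \ell_i=k\cdot x_i,\qquad k=w+V^\top q .$$
Its risk is $\mathcal L(W)=\mathbb E(y-\hat y)^2=\mathbb E|e_I-p|^2$. The zero predictor has risk $1$, and the Bayes predictor is $W_\star=(\theta\omega_\star;M)$.

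The checkpoint is $W_0=(0;V_0)$. We assume that it and the old cue are spread over many directions: $\|V_0\|_{\rm op},\|M\|_{\rm op}=O(d^{-1/2})$. Strengths are measured in units of $\Lambda=\sqrt{2\log L}$, the size of the largest of $L$ standard Gaussians:
$$\|M\|_F\le\Lambda,\qquad \|V_0\|_F=\beta=b\Lambda,\qquad \langle V_0,M\rangle=\beta s,\quad s=a\Lambda,\qquad \theta=\kappa\Lambda .$$
Thus $b\ge0$ is the inverse temperature of the checkpoint, and $a\in[0,1)$ is the strength of the downstream cue that it detects. We assume a strong new cue, $\kappa\ge\kappa_0(1+b)$. The absolute constant $\kappa_0=10^5$ suffices and is not optimized.

The numbers $a,b,\kappa$ are fixed. We let $d\to\infty$ at fixed $L$, and "with high probability" refers to this limit.

### 2.1 Pre-training and fine-tuning dynamics

The source task is (1) with target $W_{\rm src}=(0;a_0\Lambda I_d/\sqrt d)$. Its needle resembles the query, and there is no new cue.

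**Proposition 1 (Pre-training path).** *Gradient flow on the source risk, started at $W=0$, equals $\mu(t)W_{\rm src}$, where $\mu(t)$ increases strictly from $0$ to $1$. The source risk decreases strictly to the Bayes risk.*

The form of checkpoint postulated in [3] is therefore produced by training. We call **aligned** the case
$$V_0=\beta I_d/\sqrt d,\qquad M=sI_d/\sqrt d,\qquad 0<a<1 .$$
Along the pre-training path, $b=\mu a_0$. If the shared cue is cleaner in the source task, meaning $a_0>a$, then $b$ crosses $a$ at $\mu_c=a/a_0$.

As in [3], we first study the small-step limit of one-pass SGD. The LoRA flow is
$$\dot U=G\Omega^\top,\qquad \dot\Omega=U^\top G,\qquad G=-\nabla\mathcal L(W_0+U\Omega). \tag{2}$$
It starts from $U=0$ and a uniformly random $\Omega\in\mathbb R^{R\times d}$ with orthonormal rows. Full fine-tuning is $\dot W=-\nabla\mathcal L(W)$, started at $W_0$.

A flow **succeeds** if $\lim_{t\to\infty}\mathcal L(W_t)\le1/L$. It **fails** if $\mathcal L(W_t)\ge1$ for all $t\ge0$.

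### 2.2 Order parameters and calibration

Given $q$, the logits are independent Gaussians of variance $r=|k|^2$, and the needle's logit is shifted by $h=k\cdot k_\star$. Hence
$$\mathcal L(W)=\mathbb E_qF(k\cdot k_\star,|k|^2),\qquad F(h,r)=\mathbb E_{g\sim\mathcal N(0,I_L)}\big|e_1-\operatorname{softmax}(he_1+\sqrt r\,g)\big|^2 .$$
The dynamics are driven by $P=-\partial_hF$ and $Q=2\partial_rF$.

The posterior law of $I$ given the logits is $\operatorname{softmax}(h\ell/r)$. Attention is thus *calibrated* when $r=h$, *underconfident* when $r<h$, and *overconfident* when $r>h$. At the checkpoint, $(h,r)\to(ab,b^2)\Lambda^2$, so overconfidence means $b>a$.

## 3 Main results

### 3.1 The overtraining threshold

**Theorem 1.** *For every sufficiently large $L$ and every rank $1\le R=o(d)$, the following hold with high probability.*

1. *There is a rank-one adapter with risk at most $1/L$.*
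2. *If $b\le a$, the LoRA flow succeeds.*
3. *If $b>a$, the LoRA flow fails.*

**Remark 1.** The checkpoint $V_0=0$ succeeds. The checkpoint $V_0=(1+\delta)M$ fails for every fixed $\delta>0$, although it is nearly the exact frozen block of the Bayes predictor. Multiplying an overconfident checkpoint by any factor in $[0,a/b]$ restores success. This gives a guarantee for shrinking a warm start, in the spirit of [17] and of the recalibration in [4].

The mechanism is a competition between signal and noise. An adapter along $\omega_\star$ raises the needle's logit, but it also raises the variance of all logits. An overconfident head already concentrates on wrong tokens, and the cost of sharpening it exceeds the gain on the needle by a power of $L$. The adapter stalls at a vanishing size. Removing the obstruction requires lowering the logit variance in a positive fraction of all directions.

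### 3.2 The critical rank

**Theorem 2.** *In the aligned case, let $R/d\to\rho\in(0,1]$. Set $\rho_c=0$ if $b\le a$, and*
$$\rho_c=1-\frac{a^2}{(2b-a)^2}\qquad\text{if } b>a .$$
*For every sufficiently large $L$, with high probability, the LoRA flow succeeds if $\rho>\rho_c$ and fails if $\rho<\rho_c$. Full fine-tuning succeeds in both cases.*

The proof reduces (2) to three order parameters. They are the adapter's magnitude $u$, its overlap $m$ with $\omega_\star$, and the inverse temperature $\gamma$ inside its row space:
$$\dot u=P\theta m-Qu(1+u^2),\qquad \dot m=u(P\theta-Qum),\qquad \dot\gamma=Ps-Q\gamma . \tag{3}$$
Initially $(u,m,\gamma)=(0,\sqrt\rho,\beta)$, and $P,Q$ are evaluated at
$$h=s\big((1-\rho)\beta+\rho\gamma\big)+\theta um,\qquad r=(1-\rho)\beta^2+\rho\gamma^2+u^2(1+u^2). \tag{4}$$

**Remark 2.** Linearizing the first two equations gives the search dynamics of [3], with their coefficients $A=\theta P$ and $B=-Q$. Since $P>0$, no checkpoint is singular in the sense of [3]. The failure occurs beyond the linearized regime.

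### 3.3 Arbitrary losses and optimizers

Changing the labels or the loss can remove the obstructions found in [3]. We now determine how much any such change can achieve here. Consider the aligned case with $\omega_\star\sim\mathcal N(0,I_d/d)$.

A **LoRA learner** processes $n$ examples in $T$ fresh batches of prescribed sizes, with $RT=o(d)$. At fixed rank and $n=O(d)$, this only requires the average batch size to diverge. Before each batch, it uses the past in any way to choose factors $(U,\Omega)$ and a real function $\psi$. It then receives the two LoRA gradients
$$U^\top G,\qquad G\Omega^\top,\qquad\text{where}\quad G=\sum_{j\in\text{batch}}\psi(q_j,p_j,z_j,y_j)\,\nabla_W\hat y_j ,$$
along with all $(q_j,p_j,z_j,y_j)$. It finally outputs a rank-$R$ adapter. Its *overlap* is the norm of the projection of $\omega_\star$ on the final row space.

The choice of $\psi$ covers every loss, label transformation and trainable readout of $\hat y$. Memory and computation are unrestricted.

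The gradient is $\nabla_W\hat y=\binom1q\big(\sum_ic_ix_i\big)^\top$, with $c_i=p_i(z_i-\hat y)$. Let $\hat c=c/|c|$, or $\hat c=0$ if $c=0$. For logits with parameters $(h,r)=(a'b',b'^2)\Lambda^2$, let $\pi$ be the posterior of $I$ given $(\ell,z,y)$, and put
$$\mathcal I(a',b')=\mathbb E(\hat c\cdot\pi)^2 .$$
This measures how much of the needle a normalized gradient contains. It extends continuously to $b'\in[0,\infty]$. The best value available at overlap $x$ is
$$J(x)=\max_{b'\in[b,\infty],\ |x'|\le x}\ \mathcal I\Big(a\,\tfrac b{b'}+\kappa x'\sqrt{1-\tfrac{b^2}{b'^2}},\ b'\Big),$$
with $b/b'=0$ when $b=0$.

**Theorem 3 (Optimal learning curve).** *Fix $L\ge2$ and $x\in(0,1)$, let $n/d\to\alpha$, and define*
$$\alpha_\star(x)=\frac1{\theta^2}\int_0^{x^2/(1-x^2)}\frac{d\lambda}{J\big(\sqrt{\lambda/(1+\lambda)}\big)} .$$
*If $\alpha<\alpha_\star(x)$, every LoRA learner has overlap below $x$ with high probability. If $\alpha>\alpha_\star(x)$, a rank-one learner with $T=O(1)$ has overlap above $x$ with high probability.*

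**Theorem 4 (Long-context exponent).** *Let $0<a\le0.45$. For every $x\in(0,1)$, as $L\to\infty$, we have $\alpha_\star(x)=L^{E(a,b)+o(1)}$, where*
$$E(a,b)=\begin{cases}1-2a^2+2(b-a)^2,&0\le b\le\frac12,\\ 2(1-a)^2-2(1-a-b)^2,&\frac12\le b\le1-a,\\ 2(1-a)^2,&b\ge1-a.\end{cases}$$
*Moreover, fix $\delta>0$ and take $L$ large. With high probability, every LoRA learner has risk at least $1-\delta$ if $\alpha\le L^{E-\delta}$, and a rank-one learner has risk at most $1/L$ if $\alpha\ge L^{E+\delta}$.*

The exponent starts at $1$, falls to $1-2a^2$ at the calibrated checkpoint, and rises to $2(1-a)^2$. For $a<1-1/\sqrt2$, sufficiently sharp checkpoints are worse than no pre-training for every LoRA learner. For example, $a=1/4$ and $a_0=3/2$ give:

| Checkpoint | Rank needed by the flow | Optimal number of samples |
|---|---|---|
| $\mu=0$ | $1$ | $dL^{1+o(1)}$ |
| $\mu=\mu_c=1/6$ | $1$ | $dL^{7/8+o(1)}$ |
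| $\mu\to1$ | $(120/121)\,d$ | $dL^{9/8+o(1)}$ |

**Discussion.** The calibrated checkpoint is both the last one from which the low-rank flow succeeds and the one with the best sample exponent. Theorems 1 and 2 concern the squared loss with a fixed readout, as does the main theory of [3]. Theorems 3 and 4 show that other training rules can replace permanent failure by a polynomial cost, but cannot remove that cost. The negative results hold for every $\kappa>0$. We do not treat data reuse, bounded batch sizes or multiple layers, and we have not tested whether this mechanism drives the experiments of [3].

## References

[1] J. M. Springer et al. Overtrained language models are harder to fine-tune. ICML, 2025.

[2] E. J. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[3] G. Nwemadji, B. Loureiro, J. Barbier. When pre-training hurts LoRA fine-tuning: a dynamical analysis via single-index models. arXiv:2602.02855.

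[4] O. Duranthon, F. Boncoraglio, L. Zdeborová. High-dimensional theory of LoRA fine-tuning in a solvable attention model. arXiv:2606.05899.

[5] M. Rofin, A. Varre, N. Flammarion. (How) learning rates regulate catastrophic overtraining. arXiv:2604.13627.

[6] U. Jang, J. D. Lee, E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. arXiv:2402.11867.

[7] J. Kim, J. Kim, E. K. Ryu. LoRA training provably converges to a low-rank global minimum or it fails loudly (but it probably won't fail). arXiv:2502.09376.

[8] L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, L. Zdeborová. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651.

[9] N. M. Vural, A. Bietti, M. Soltanolkotabi, D. Wu. Learning to recall with transformers beyond orthogonal embeddings. arXiv:2603.15923.

[10] P. Marion, R. Berthier, G. Biau, C. Boyer. Attention layers provably solve single-location regression. ICLR, 2025.

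[11] O. Duranthon, P. Marion, C. Boyer, B. Loureiro, L. Zdeborová. Statistical advantage of softmax attention: insights from single-location regression. arXiv:2509.21936.

[12] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24, 1981.

[13] C. Lucibello, M. Mézard. Exponential capacity of dense associative memories. Phys. Rev. Lett. 132, 2024.

[14] A. Giorlandino, S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.

[15] O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. J. Phys. A 25, 1992.

[16] M. Simchowitz, A. El Alaoui, B. Recht. On the gap between strict-saddles and true convexity. arXiv:1704.04548.

[17] J. T. Ash, R. P. Adams. On warm-starting neural network training. NeurIPS, 2020.

## A Population loss analysis

### A.1 Calibration inequalities and proof of Proposition 1

The map $\ell\mapsto|e_j-p|^2$ has bounded derivatives of every order. By the heat equation, so does $F$, up to the boundary $r=0$.

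Put $Y=|p|^2$ and $Y_3=\sum_ip_i^3$. From $\partial_ip=p_i(e_i-p)$ we get $\Delta p_j=2p_j(Y-p_j)$, and therefore
$$P=2\,\mathbb E\big[p_I|e_I-p|^2\big]>0,\qquad Q=2\,\mathbb E\varphi_I,$$
where
$$\varphi_j=\sum_ip_i^2|e_i-p|^2+(p-e_j)\cdot\Delta p=Y-4Y_3+3Y^2+2p_j(p_j-Y). \tag{5}$$

**Lemma 1.** *Let $h\ge0$ and $K=48$.*

*(a) If $r>0$, then $rQ-hP$ has the sign of $r-h$.*

*(b) If $h\ge r$, then $|Q|\le KP$. Together with (a), this gives $Q\ge-KP$ for all $h\ge0$.*

*(c) If $h\ge4\Lambda^2$ and $h^2\ge32\Lambda^2r$, then $F(h,r)\le4L^{-3}$.*

*Proof.* (a) Let $p^\lambda=\operatorname{softmax}(\lambda\ell)$. Write $\bar\ell_\lambda$ and $\operatorname{Var}_\lambda$ for the mean and variance of the logits under $p^\lambda$. The mean is increasing in $\lambda$. Since $p^\lambda_ip^{\lambda'}_i$ is proportional to $p_i^{\lambda+\lambda'}$, for $\lambda,\lambda'\ge0$ we have almost surely
$$\partial_\lambda p^\lambda\cdot\partial_{\lambda'}p^{\lambda'}=(p^\lambda\cdot p^{\lambda'})\Big[\operatorname{Var}_{\lambda+\lambda'}+(\bar\ell_{\lambda+\lambda'}-\bar\ell_\lambda)(\bar\ell_{\lambda+\lambda'}-\bar\ell_{\lambda'})\Big]>0 .$$
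The posterior given $\ell$ is $p^{h/r}$, so $F(\lambda h,\lambda^2r)=\mathbb E|p^\lambda-p^{h/r}|^2+\text{const}$. Differentiating at $\lambda=1$ gives
$$rQ-hP=2\,\mathbb E\int_{h/r}^1\partial_{\lambda'}p^{\lambda'}\cdot\partial_\lambda p^\lambda\big|_{\lambda=1}\,d\lambda',$$
which has the claimed sign.

(b) By continuity, assume $r>0$. Let $\pi=p^{h/r}$ and let $p_1$ be the largest weight. Since $h/r\ge1$, we have $\pi\cdot p\ge Y$ and $\pi_1\ge p_1$. It suffices to prove $\sum_j\pi_j|\varphi_j|\le48D$, where $D=\sum_j\pi_jp_j|e_j-p|^2$.

If $p_1\le1/2$, the second form of (5) gives $|\varphi_j|\le5.5Y+p_j$. Thus $\sum_j\pi_j|\varphi_j|\le6.5\,\pi\cdot p\le26D$.

If $p_1=1-\delta>1/2$, then $\sum_ip_i^2|e_i-p|^2\le4\delta^2$ and $|\Delta p|\le2\sqrt2\,\delta$. The first form of (5) gives $|\varphi_1|\le8\delta^2$ and $|\varphi_j|\le4\delta^2+4\delta$. Since $1-\pi_1\le\delta$, the sum is at most $12\delta^2$, while $D\ge\delta^2/4$.

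(c) Use $|e_I-p|^2\le2\sum_{j\ne I}\min(1,e^{\ell_j-\ell_I})$ and $\ell_j-\ell_I\sim\mathcal N(-h,2r)$. Splitting at $-h/2$ gives $F\le2L(e^{-h/2}+e^{-h^2/(16r)})$. ∎

*Proof of Proposition 1.* The source risk is invariant under $(w;V)\mapsto(Ow;OVO^\top)$ for every orthogonal $O$. The flow therefore stays on the fixed line $\mu W_{\rm src}$. On this line the risk is $\mathbb EF(\mu|k_\star|^2,\mu^2|k_\star|^2)$. Its derivative is negative at $0$ because $P>0$, and has the sign of $\mu-1$ for $\mu>0$ by Lemma 1(a). At $\mu=1$, attention equals the posterior given all inputs. ∎

### A.2 Overconfident attention

In this subsection $o(1)$ refers to $L\to\infty$. For $(h,r)=(ab,b^2)\Lambda^2$, write $e^{\ell_i}=L^{2b\tau_i}$. The *heights* $\tau_i$ are independent $\mathcal N(0,\Lambda^{-2})$, except that $\tau_I$ has mean $a$. Call a probability *overwhelming* if it is $1-O(L^{-C})$ for every $C$.

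Take between $L/4$ and $L$ centered heights. The number in a fixed interval is binomial, with mean $L^{1-\min\tau^2+o(1)}$, the minimum being over the interval. If the interval meets $(-1,1)$, Chernoff's bound shows that the count is at least half its mean with overwhelming probability. With probability tending to one, the count is at most $L^{o(1)}$ times its mean, and all heights have modulus at most $1+o(1)$. Covering $[-1,1]$ by short intervals gives Derrida's formula [12]:
$$\sum_iL^{2b\tau_i}=L^{f(b)+o(1)},\qquad f(b)=\begin{cases}1+b^2,&|b|\le1,\\2|b|,&|b|\ge1.\end{cases} \tag{6}$$
The lower bound holds with overwhelming probability, and the upper bound with probability tending to one. Both are uniform for bounded $b$.

Let $\mathcal Y(r)$ be the value of $\mathbb EY$ at $h=0$.

**Lemma 2.** *There is a continuous function $\chi$ on $(0,\infty)$ with these properties.*

*(a) At $r=b^2\Lambda^2$, we have $\mathcal Y(r)\ge\mathcal Y'(r)=L^{\chi(b)+o(1)}$, uniformly on compact sets of $b>0$.*

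*(b) For each compact subset of $\{0\le a<\min(b,1)\}$ there is $c>0$ such that, uniformly on that set and for $(h,r)=(ab,b^2)\Lambda^2+o(\Lambda^2)$,*
$$P+|F-1-\mathcal Y(r)|+|Q-2\mathcal Y'(r)|=O(L^{\chi(b)-c}).$$

*Proof.* Let $H=\mathbb Ep_I$. By (6), $H\le L^{\nu(a,b)+o(1)}$, where
$$\nu(a,b)=\max_\tau\big[-(\tau-a)^2+\min(0,2b\tau-f(b))\big].$$
Put $\tau_b=f(b)/(2b)\ge1$. For $a<1$ the maximizer is $\min(a+b,\tau_b)>a$, so $\nu$ is strictly increasing in $a$. Define $\chi(b)=\nu(\min(b,1),b)$. Equivalently,
$$\chi(b)=\max_{\tau\le\tau_b}\big[1-\tau^2+4b\tau-2f(b)\big].$$
Indeed, $1-\tau^2+2b\tau-f(b)=-(\tau-b)^2$ for $b\le1$, and both expressions for $\chi$ vanish for $b\ge1$. The maximum is attained at $\tau^\circ=\min(2b,\tau_b)$.

(a) At $h=0$, symmetry and (5) give $\mathcal Y'=\mathbb E[Y-4Y_3+3Y^2]$. This is at most $\mathcal Y$, because $Y^2\le Y_3$. By (6), $\mathcal Y=L\,\mathbb Ep_1^2\le L^{\chi+o(1)}$.

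For the lower bound, differentiate with respect to the scale of the logits:
$$2r\mathcal Y'(r)=\mathbb E\sum_{i,j}p_ip_j(p_i-p_j)(\ell_i-\ell_j)\ \ge\ L\,\mathbb E\Big[p_1^2\sum_{j:\,\ell_j\le\ell_1-1}p_j\Big].$$
Restrict to $\tau_1\in[\tau^\circ,\tau^\circ+\delta]$ and to typical values of the other heights. Then $p_1\ge L^{2b\tau^\circ-f(b)-O(\delta)}$. The heights between $\min(b,1)-2\delta$ and $\min(b,1)-\delta$ lie below $\tau_1-\delta$ and carry attention at least $L^{-O(\delta)}$. The right side is thus at least $L^{\chi-O(\delta)}$. Let $\delta\to0$.

(b) Strict monotonicity of $\nu$ and compactness give $H=O(L^{\chi-c})$. The same bound holds for $1/L$, which is the value of $H$ at $h=0$. Removing the needle's shift changes $p$ by at most $2(H+1/L)$ in expected $\ell^1$ norm. Since $Y$ and $Y_3$ are Lipschitz in this norm, (5) shows that all three terms are $O(H+1/L)$. ∎

## B Dynamics of the order parameters

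Here $L$ is fixed. Constants may depend on $L$ and on a bound for $\|W\|_F$, but not on $d$.

The flows exist for all time, being gradient flows of smooth nonnegative functions. Equation (2) obeys the standard conservation law
$$\Omega\Omega^\top=I_R+U^\top U. \tag{7}$$

Set $\eta=\|V\|_{\rm op}+d^{-1/2}$, $\bar h=\langle W,W_\star\rangle$ and $\bar r=\|W\|_F^2$. Let $\tilde P,\tilde Q$ be the averages of $P,Q$ over $q$, and write $-\nabla\mathcal L=(g;G')$.

**Lemma 3.** *On Frobenius-bounded sets, $\nabla\mathcal L$ is Lipschitz uniformly in $d$, and*
$$(\mathcal L,\tilde P,\tilde Q)=(F,P,Q)(\bar h,\bar r)+O(\eta),$$
$$g=\tilde P\theta\omega_\star-\tilde Qw+O(\eta^2),\qquad G'=\tilde PM-\tilde QV+\Xi .$$
*For every matrix $A$ with $d$ columns, $\|\Xi A^\top\|_F\le C\eta(\|WA^\top\|_F+\|W_\star A^\top\|_F)$.*

*Proof.* Lipschitz continuity follows from the bounded derivatives of $F$ and the Gaussian moment bounds $\mathbb E|k|^j\le C_j\|W\|_F^j$.

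The gradients in $q$ of $k\cdot k_\star$, $|k|^2$, $P$ and $Q$ are bounded by $C\eta(|k|+|k_\star|)$. The Gaussian Poincaré inequality gives the first display. Next,
$$g=\mathbb E[Pk_\star-Qk],\qquad G'=\mathbb E[q(Pk_\star-Qk)^\top].$$
Gaussian integration by parts identifies the error in $g$ as $M^\top\mathbb E\nabla_qP-V^\top\mathbb E\nabla_qQ$, and gives $\Xi=\mathbb E[\nabla_qP\,k_\star^\top-\nabla_qQ\,k^\top]$. Apply Cauchy–Schwarz, using $\mathbb E|Ak|^2=\|WA^\top\|_F^2$. ∎

**Lemma 4.** *In the setting of Theorem 2, $(\bar h,\bar r,\mathcal L)$ converges in probability to $(h,r,F(h,r))$ from (3)–(4), uniformly on compact intervals on which that solution exists. For full fine-tuning the limit is*
$$\dot u=P\theta-Qu,\qquad\dot\gamma=Ps-Q\gamma,\qquad h=s\gamma+\theta u,\qquad r=\gamma^2+u^2, \tag{8}$$
*started at $(u,\gamma)=(0,\beta)$.*

*Proof.* Let $\Omega_0=\Omega(0)$ and $m_0=|\Omega_0\omega_\star|$, so that $m_0\to\sqrt\rho$. Put $e=\Omega_0\omega_\star/m_0$ and $\omega_0=\Omega_0^\top e$. Solve (3) from $(0,m_0,\beta)$ with $R/d$ in place of $\rho$, and solve $\dot\omega=u(P\theta\omega_\star-Qu\omega)$ from $\omega_0$. Then $\omega\cdot\omega_\star=m$, $|\omega|^2=1+u^2$, and $\omega\in\operatorname{span}(\omega_0,\omega_\star)$. Define
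$$\hat U=\big(ue;\ (\gamma-\beta)\Omega_0^\top/\sqrt d\big),\qquad \hat\Omega=\Omega_0+e(\omega-\omega_0)^\top .$$
These satisfy $\hat\Omega\omega_\star=me$ and $\hat\Omega\omega=(1+u^2)e$. Up to Frobenius error $O(d^{-1/2})$,
$$W_0+\hat U\hat\Omega=\Big(u\omega;\ \big[\beta I_d+(\gamma-\beta)\Omega_0^\top\Omega_0\big]/\sqrt d\Big),$$
whose order parameters are (4).

By Lemma 3, $(\hat U,\hat\Omega)$ solves (2) up to Frobenius error $O(d^{-1/2})$. The vector field of (2) is Lipschitz, uniformly in $d$, wherever $\|U\|_F$ and $\|\Omega\|_{\rm op}$ are bounded. Grönwall's inequality proves the claim. For full fine-tuning, use $\hat W=(u\omega_\star;\gamma I_d/\sqrt d)$. ∎

## C Trapping and descent: proof of Theorems 1 and 2

Fix $\varepsilon=10^{-4}$, so that $\varepsilon\theta\ge10(1+b)\Lambda$. By Lemma 1(c),
$$h\ge\varepsilon\theta^2/4\ \text{ and }\ r\le3\varepsilon^2\theta^2\quad\Longrightarrow\quad F(h,r)\le4L^{-3}. \tag{9}$$
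Taking $W=(\varepsilon\theta\omega_\star;V_0)$ and applying Lemma 3 proves Theorem 1(1). Since the risk decreases along the flow, success follows once (9) applies at one time with $\eta=o(1)$.

### C.1 Failure

Let $\Pi$ project on the row space of $\Omega$, and put $N=\|W\Pi\|_F^2$. By (7), $\Omega$ has full rank, so $N$ is continuous in time.

**Lemma 5.** *Let $b>a$ and $R/d\to\rho<1$, in the setting of either theorem. Fix $c'>0$. For large $L$ and then large $d$, if $N\le L^{-c'}$ at some time, the flow fails.*

*Proof.* Write $k=k_\perp+\Pi k$, where $k_\perp=(I_d-\Pi)V_0^\top q$. As $d\to\infty$, in mean and uniformly over $\Pi$,
$$|k_\perp|^2\to r_\perp=(1-\rho)\beta^2,\qquad k_\perp\cdot k_\star\to(1-\rho)\beta s .$$
For $\rho=0$, this uses $\|V_0\Pi\|_F^2=O(R/d)$. The limits correspond to the parameters $\sqrt{1-\rho}\,(a,b)$, to which Lemma 2(b) applies. Write $\chi=\chi(b\sqrt{1-\rho})$.

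Suppose $N\le1/\log L$. The vector $\Pi k$ is Gaussian with $\mathbb E|\Pi k|^2=N$. Hence $|\Pi k|\le(\log L)^{1/4}$ with overwhelming probability. Also $|k_\star|\le(\kappa+2)\Lambda$ with high probability. On these events, $\Pi k$ changes $h$ by $o(\Lambda^2)$ and increases $r$ by exactly $|\Pi k|^2$. Both parts of Lemma 2 give, for large $d$,
$$\mathcal L(W)=1+\mathcal Y(r_\perp)+L^{\chi}\big(N\,L^{o(1)}+O(L^{-c})\big). \tag{10}$$

Every point with $N=1/\log L$ therefore has higher risk than every point with $N\le L^{-c'}$. The flow cannot reach the former from the latter. So (10) holds at all later times, and $\mathcal Y(r_\perp)\ge L^{\chi-o(1)}$ gives $\mathcal L\ge1$. Monotonicity covers the earlier times. ∎

If $R=o(d)$, then $N(0)\to0$. This proves Theorem 1(3).

Now let $0<\rho<\rho_c$. At $u=0$, equation (4) gives
$$h-r=D(\gamma):=\rho\gamma(s-\gamma)-(1-\rho)\beta(\beta-s).$$
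The maximum of $D$ is $D(s/2)$, which has the sign of $\rho-\rho_c$ whenever $b>a$. Also $h/\sqrt r\le s$ by Cauchy–Schwarz. The points with $u=0$ and $\gamma\in[0,\beta]$ thus form a compact family covered by Lemma 2(b).

From (3),
$$\frac d{dt}(1+u^2-m^2)=-2Qu^2(1+u^2-m^2),$$
so $m^2\le1+u^2$ always. Allowing $|u|\le1$ therefore changes $(h,r)$ by only $o(\Lambda^2)$. On the region $|u|\le1$, $\gamma\in[0,\beta]$, Lemma 2 yields $0<P\le L^{-c/2}Q$.

By (3), $|u|$ decreases whenever it exceeds $\theta L^{-c/2}$. Likewise $\gamma$ stays nonnegative, and $\dot\gamma\le-Q\gamma/2$ whenever $\gamma\ge2sL^{-c/2}$. The solution stays in the region, and at some finite time
$$r-r_\perp=\rho\gamma^2+u^2(1+u^2)=O(\Lambda^2L^{-c}).$$
By Lemma 4, this is the limit of $N=\bar r-(1-R/d)\beta^2$. Lemma 5 proves the failure statement of Theorem 2.

### C.2 Success at rank $o(d)$

Let $b\le a$. Write $U=(u;U')$ and $m=\Omega\omega_\star$, so that $u,m\in\mathbb R^R$. Put $\zeta_\pm=|m\pm u|$. Initially $\zeta_\pm=m_0$, which is of order $\sqrt{R/d}$ in probability. In particular $m_0\to0$ and $R/(dm_0)\to0$. In this subsection $o(1)$ refers to $d\to\infty$.

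Choose $\delta>0$ small, independently of $d$. Let $t_1$ be the first time at which one of these inequalities fails:
$$|w|<\varepsilon\theta,\qquad \eta\sqrt R<\delta,\qquad \eta^2<\delta\zeta_+,\qquad \bar h>\bar r-\delta. \tag{11}$$
All four hold initially with high probability.

Before $t_1$ we have $\|V-V_0\|_F\le C\eta\sqrt R$, so $W$ is bounded. Lemmas 1(b) and 3 and continuity give $\tilde P\ge c>0$ and $|\tilde Q|\le2K\tilde P$. By (7), $\|\Omega\|_{\rm op}\le C$, the quantity $\eta$ is comparable to $\|U'\|_{\rm op}+d^{-1/2}$, and
$$|w|^2=|u|^2(1+|u|^2)+|U'u|^2. \tag{12}$$

**Growth along the new cue.** Lemma 3 gives
$$\dot u=\tilde P\theta m-\tilde Q(1+|u|^2)u+O(\eta^2),\qquad \dot m=\tilde P\theta u-\tilde Q(u\cdot m)u+O(\eta^2).$$
Here $1+|u|^2\le2\varepsilon\theta$ and $|u\cdot m|=|w\cdot\omega_\star|\le\varepsilon\theta$. Use the time $d\sigma=\tilde P\theta\,dt$. While $\zeta_-\le\zeta_+$, we have $|u|\le\zeta_+$, and hence
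$$\Big|\frac d{d\sigma}(m\pm u)\mp(m\pm u)\Big|\le(6K\varepsilon+C\delta)\zeta_+\le\frac{\zeta_+}{15}.$$
So $\zeta_+$ grows at a logarithmic rate between $14/15$ and $16/15$. The ratio $\zeta_-/\zeta_+$ has derivative at most $1/15-\zeta_-/\zeta_+$. It therefore stays at most $1$, and is at most $1/2$ for $\sigma\ge1$.

For $\sigma\le1$, both $u$ and $m$ are $o(1)$. For $\sigma\ge1$,
$$u\cdot m=\frac{\zeta_+^2-\zeta_-^2}4\ge\frac{3\zeta_+^2}{16}\ge\frac{|u|^2}3. \tag{13}$$

**The query block barely moves.** We have
$$\dot U'=(\tilde PM-\tilde QV_0)\Omega^\top-\tilde QU'\Omega\Omega^\top+\Xi\Omega^\top .$$
Lemma 3 bounds the last term by $C\eta(\zeta_++\eta\sqrt R)$. Since $\|\Omega\Omega^\top\|_{\rm op}\le2\varepsilon\theta$,
$$\frac d{d\sigma}\|U'\|_{\rm op}\le Cd^{-1/2}+\Big(\frac1{15}+C\zeta_+\Big)\|U'\|_{\rm op}.$$
As $\zeta_+$ is bounded and grows exponentially, $\int\zeta_+\,d\sigma\le C$. Grönwall's inequality gives $\eta\le Cd^{-1/2}e^{\sigma/15}$, and so
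$$R\eta^2\le\frac{CR}{dm_0}\,\zeta_+=o(\zeta_+).$$
The second and third inequalities of (11) thus hold with room to spare, and $\|V-V_0\|_F=o(1)$. By (12) and (13),
$$\bar h-\bar r=\beta(s-\beta)+\theta\,u\cdot m-|w|^2+o(1)\ge-o(1),$$
so the fourth holds as well.

Exponential growth of $\zeta_+$ forces $t_1<\infty$. Hence $|w|=\varepsilon\theta$ at $t_1$. Then $|u|^2\ge\varepsilon\theta-1$ by (12), and (13) shows that (9) applies. This proves Theorem 1(2).

### C.3 Success above the critical rank

Let $\rho>\rho_c$. Follow (3) until $|w|:=u\sqrt{1+u^2}$ reaches $\varepsilon\theta$.

The inequalities $u,m,\gamma\ge0$ are preserved, so $h\ge0$ and $Q\ge-KP$. Moreover,
$$\frac d{dt}\frac{m^2}{1+u^2}=\frac{2P\theta um(1+u^2-m^2)}{(1+u^2)^2}\ge0,$$
so $m^2\ge\rho$. On the line $m=u/2$ we have $2\dot m-\dot u=u(3P\theta/2+Q)>0$, so $m\ge u/2$. Since $1+u^2\le2\varepsilon\theta$, it follows that
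$$\theta um\ge\theta u^2/2\ge|w|^2,\qquad \frac d{dt}\log(u+m)\ge\theta\big(P-2\varepsilon\max(Q,0)\big). \tag{14}$$

**First stage: $h<r$.** This stage occurs only if $b>a$. By (14), $D(\gamma)\le h-r<0$. Since $D(s/2)>0$, we have $\gamma>s/2$ throughout the stage.

Lemma 1(a) gives $Q\ge(h/r)P\ge0$. If $\gamma\ge\beta$, comparing the terms of (4) one by one gives $h/r\ge s/\gamma$, so $\dot\gamma\le0$. Thus $\gamma\le\beta$. Integrating the equation for $\gamma$ yields
$$\int Q\,dt\le2\int P\,dt+2\beta/s .$$
If the stage lasted forever, $P$ would be bounded below, and (14) would make $u+m$ unbounded. So in finite time either $|w|=\varepsilon\theta$ or $h=r$.

**Second stage: $h\ge r$.** Now $|Q|\le KP$. Since $\sqrt\rho\le u+m\le\theta$, (14) bounds the integral of $P$ over this stage by
$$\frac2\theta\log\frac\theta{\sqrt\rho}\le\frac1K$$
for large $L$. From $\dot\gamma\le P(s+K\gamma)$ we obtain $\gamma\le3(\beta+s)\le\varepsilon\theta$.

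The solution cannot return to $h<r$. Indeed, $\dot h=PX_1-QX_2$ and $\dot r=2(PX_2-QX_3)$, where, with $Z=(u^2+m^2)\theta^2$,
$$\begin{aligned}X_1&=\rho s^2+Z\ge Z,\\ X_2&=\rho s\gamma+\theta um(1+2u^2)\le2\varepsilon Z,\\ X_3&=\rho\gamma^2+(1+2u^2)|w|^2\le7\varepsilon^2Z.\end{aligned}$$
Hence $\dot h-\dot r\ge PZ\big(1-2\varepsilon(K+2)-14K\varepsilon^2\big)>0$.

As $P$ is bounded below and has bounded integral, $|w|$ reaches $\varepsilon\theta$ in finite time. In whichever stage this happens, $h\ge\theta(\varepsilon\theta-1)/2$ and $r\le2\varepsilon^2\theta^2$. Apply (9) and Lemma 4.

**Full fine-tuning.** Follow (8) until $u=\varepsilon\theta$. Replace (14) by $\theta u\ge u^2$ and $\dot u\ge\theta(P-\varepsilon\max(Q,0))$. The first stage is as above, with $\rho=1$. In the second stage, $\int P\,dt\le2\varepsilon\le1/K$. The same computation then applies with $X_1=s^2+\theta^2$, $X_2=h$, $X_3=r$ and $Z=\theta^2$. This completes the proof of Theorem 2. ∎

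## D The optimal learning curve: proof of Theorem 3

Let $p^\pm$ be the softmax restricted to the tokens with $z_i=\pm1$. When both classes are nonempty,
$$c=\tfrac12(1-\hat y^2)(p^+-p^-),\qquad \hat c=\frac{p^+-p^-}{\sqrt{|p^+|^2+|p^-|^2}}. \tag{15}$$
Also $\pi_i\propto L^{2a'\tau_i}\mathbf 1_{z_i=y}$. By dominated convergence, $\mathcal I$ is positive and continuous for $b'\in[0,\infty]$. At $b'=0$ it does not depend on $a'$. Thus $\tilde J(\lambda):=J(\sqrt{\lambda/(1+\lambda)})$ is positive, continuous and nondecreasing.

In this section, $o(1)$ means convergence to zero in probability as $d\to\infty$, uniformly over batches and examples.

### D.1 Lower bound

**A Gaussian posterior.** Let $S$ be the row space used for a batch of size $n_t$, and let $S_j=S+\operatorname{span}(q_j)$. After the batch, additionally reveal each needle position $I_j$ and the projections on $S_j$ of all tokens of example $j$. These data determine the logits, the weights $\psi_j$, and $G\Omega^\top$.

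Ignore examples with $c_j=0$, which do not enter the gradient. Put $\xi_j=\hat c_{j,I_j}$. Given $\omega_\star$ and the revealed data, the component of $\sum_i\hat c_{ji}x_{ji}$ orthogonal to $S_j$ is the corresponding component of
$$X_j=\theta\xi_j\omega_\star+\mathcal N(0,I_d),$$
independently over $j$. The unknown part of $U^\top G$ consists of $R$ linear combinations of these components. Their coefficient vectors span a space $\Gamma\subset\mathbb R^{n_t}$ of dimension at most $R$. This space is determined by the past and by $(q_j,\ell_j,z_j,y_j)_j$.

Every observation depending on $\omega_\star$ is now linear with Gaussian noise, and its coefficients are determined by data already revealed. The posterior after batch $t$ is therefore Gaussian, with precision $dI_d+\Phi_t$ for some $\Phi_t\succeq0$. Define $\lambda_t=\operatorname{tr}\Phi_t/d^2$.

**Information in one batch.** The revealed projections add at most $\theta^2(R+1)n_t$ to the trace.

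For the rest, let $\mathcal U$ be the space of $n_t\times d$ matrices with columns in $\Gamma$ and rows in $S^\perp$. Let $\mathcal P$ project row $j$ on $S_j\cap S^\perp$, which has dimension at most one. The learner observes the projection of $X=(X_j)_j$ on $(1-\mathcal P)\mathcal U$.

Choose an orthonormal basis $(A_k)$ of $\mathcal U$ with $\langle A_k,\mathcal PA_l\rangle=\sigma_k^2\delta_{kl}$. Then $\sum_k\sigma_k^2\le\operatorname{tr}\Pi_\Gamma\le R$. Normalizing the nonzero $(1-\mathcal P)A_k$ gives an orthonormal basis $(A_k')$ of the observed space; set $A'_k=0$ for the other indices. We have $\|A_k-A_k'\|_F^2\le2\sigma_k^2$ and $|\xi|^2\le n_t$. By Minkowski's inequality, the added trace is
$$\theta^2\sum_k|A_k'^\top\xi|^2\le\theta^2\Big(\sqrt d\,|\Pi_\Gamma\xi|+\sqrt{2Rn_t}\Big)^2 .$$

Condition on $\omega_\star$, the past and $(q_j,\ell_j,z_j,y_j)_j$. The $\xi_j$ are independent, with means $\bar\xi_j=\hat c_j\cdot\pi_j$ and variances at most one. So $\mathbb E|\Pi_\Gamma(\xi-\bar\xi)|^2\le R$. Summing over batches and using $RT=o(d)$ gives
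$$\lambda_t\le\frac{\theta^2}d\sum_{j\text{ in batches }1,\dots,t}\bar\xi_j^2+o(1). \tag{16}$$

**Overlap.** The posterior covariance is at most $I_d/d$. Its trace is at least $1/(1+\lambda_t)$, by Cauchy–Schwarz. Since $|\omega_\star|^2=1+o(1)$, Gaussian concentration shows that the posterior mean has squared norm at most $\lambda_t/(1+\lambda_t)+o(1)$. The posterior error has projection $o(1)$ on any subspace of dimension $R$ chosen from the data. The next row space, including the final one, therefore satisfies
$$|\Pi_S\omega_\star|^2\le\frac{\lambda_t}{1+\lambda_t}+o(1). \tag{17}$$
Exponential tails make this uniform in $t$.

**Closing the recursion.** For a fresh query, write $k=k_\perp+\Pi_Sk$ as in Lemma 5. Then
$$|k_\perp|=\beta+o(1),\qquad k_\perp\cdot k_\star=\beta s+o(1),\qquad |\Pi_Sk_\star|\le\theta|\Pi_S\omega_\star|+o(1),$$
and $k_\perp=0$ if $\beta=0$. Whatever the size of $\Pi_Sk$, the example's parameters $(a',b')$ are within $o(1)$ of a pair admissible in $J(|\Pi_S\omega_\star|)$.

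By (17), in batch $t+1$ the mean of $\bar\xi_j^2$ given $\omega_\star$, the past and $q_j$ is at most $\tilde J(\lambda_t)+o(1)$. Azuma's inequality and (16) give
$$\lambda_t\le\theta^2\sum_{t'\le t}\frac{n_{t'}}d\,\tilde J(\lambda_{t'-1})+o(1).$$
Fix $\delta>0$. Since $\tilde J$ is nondecreasing, induction bounds $\lambda_T$ with high probability by the solution at time $n/d$ of
$$\lambda'=\theta^2\tilde J(\lambda) \tag{18}$$
started at $\delta$. Let $\delta\to0$ and apply (17). The solution started at $0$ reaches $x^2/(1-x^2)$ exactly at time $\alpha_\star(x)$, which proves the lower bound.

### D.2 Upper bound

The learner maintains a vector $v$ with $v\cdot\omega_\star\to\lambda$ and $|v|^2\to\lambda^2+\lambda$, where $\lambda$ is known. It starts from $v=0$ and $\lambda=0$.

By mixing $v$ with a random direction, it can form a unit vector $\omega$ of any limiting overlap $x'$ with $x'^2\le\lambda/(1+\lambda)$. It uses the rank-one adapter $U=(u;0)$, $\Omega=\omega^\top$. It chooses $x'$ and $u>0$ so that the resulting value $\mathcal I$ is at least $\tilde J(\lambda)-\delta$.

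Take a batch of $\lfloor\delta d\rfloor$ examples and $\psi=\bar\xi/|c|$, with $\psi=0$ when $c=0$. Here $\bar\xi$ is computed from the limiting parameters, through $\pi_i\propto p_i^{a'/b'}\mathbf 1_{z_i=y}$. Then
$$\frac{G^\top U}{ud}=\frac1d\sum_j\bar\xi_j\sum_i\hat c_{ji}x_{ji}.$$
Split each summand into three components.

- The components along $\omega$ sum to a known constant times $\omega$, up to $o(1)$, by the law of large numbers.
- The components along $S_j\cap\omega^\perp$ sum to $o(1)$. Their independent uniform directions form a matrix of bounded operator norm, and their coefficients have Euclidean norm $O(d^{-1/2})$ in probability.
- The remaining components sum to $\theta\delta\mathcal I(\omega_\star-x'\omega)+o(1)$ plus conditionally Gaussian noise. This noise has squared norm $\delta\mathcal I+o(1)$ and is asymptotically orthogonal to $v$ and $\omega_\star$. Here we used that $\mathbb E\bar\xi\xi$ and $\mathbb E\bar\xi^2$ both tend to $\mathcal I$.

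Subtract the known multiple of $\omega$, multiply by $\theta$, and add the result to $v$. The invariant is preserved with $\lambda$ increased by $\theta^2\delta\mathcal I$. As $\delta\to0$, this Euler scheme converges to the solution of (18) started at $0$. The overlap of $v/|v|$ tends to $\sqrt{\lambda/(1+\lambda)}$, so a small fixed $\delta$ proves the upper bound. ∎

## E The long-context exponent: proof of Theorem 4

Here $o(1)$ refers to $L\to\infty$. Put $\varpi(\tau)=2a\tau-1-a^2$.

**Lower bound on $\mathcal I$.** With probability tending to one, both value classes contain at least $L/4$ tokens and obey (6). The needle has height $a+o(1)$ and does not change these exponents. By (15), tokens with $z_i=y$ satisfy
$$y\hat c_i=L^{2b\tau_i-f(2b)/2+o(1)},\qquad \pi_i=L^{\varpi(\tau_i)+o(1)} .$$
Sum over the heights just below $\tau=\min(a+b,1)$. This gives
$$|\hat c\cdot\pi|\ge L^{-(\tau-a)^2+2b\tau-f(2b)/2-o(1)}=L^{-E(a,b)/2-o(1)}.$$
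Hence $J(x)\ge\mathcal I(a,b)\ge L^{-E(a,b)-o(1)}$, and $\alpha_\star(x)\le L^{E(a,b)+o(1)}$.

**Upper bound on $\mathcal I$.** Temporarily allow $|a|\le1/2$ and $b\in[0,\infty]$. For $b\le1$, put
$$\phi(\tau)=\min\big(0,\ 2b\tau-f(2b)/2\big).$$
For $b>1$, use the function obtained at $b=1$. With overwhelming probability, all tokens with $z_i=y$ satisfy
$$|\hat c_i|\le L^{\phi(\tau_i)+o(1)},\qquad \pi_i\le L^{\varpi(\tau_i)+o(1)}.$$
For $b\le1$ this follows from (6) and (15). For $b>1$, use that the class contains a height of at least $1-o(1)$.

By the definition of $\pi$, we have $\mathcal I=\mathbb E[\hat c_I\sum_i\hat c_i\pi_i]$. Separate the term $i=I$. Since $L^{1+\varpi}$ is the density of the needle's height relative to a centered height,
$$\mathcal I\le L^{o(1)}\Big[\big(\mathbb EL^{\phi(\tau_I)}\big)^2+\mathbb EL^{2\phi(\tau_I)+\varpi(\tau_I)}\Big]\le L^{\max(E_1,E_2)+o(1)}, \tag{19}$$
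where
$$E_1=2\max_\tau\big[\phi(\tau)-(\tau-a)^2\big],\qquad E_2=2a^2-1+\max_\tau\big[2\phi(\tau)-(\tau-2a)^2\big].$$
The bound is uniform, and both exponents are continuous in $(a,b)$.

Now let $0\le a\le0.45$. Direct maximization gives $E_1=-E(a,b)$. We check that $E_2\le-E(a,b)$.

For $b\ge1/2$, the maximum in $E_2$ is at $\tau=1$, so $E_2=-2(1-a)^2\le-E(a,b)$.

For $b\le1/2$, we must bound that maximum by $-2(a-b)^2$. The kink of $\phi$ is at $\tau_*=b+1/(4b)\ge1$, with $\tau_*=\infty$ if $b=0$.

- If $2a+2b\le\tau_*$, the maximum is $8ab-1$. In this case $(a+b)^2\le a^2+1/4\le1/2$, which gives the required bound.
- Otherwise the maximum is $-(\tau_*-2a)^2$, and we need $\tau_*-2a\ge\sqrt2\,|a-b|$. For $b\ge a$, this follows from $\tau_*\ge1\ge2b$. For $b<a$, it follows from
$$(1+\sqrt2)b+\frac1{4b}\ge\sqrt{1+\sqrt2}>(2+\sqrt2)\cdot0.45 .$$

**Optimizing the adapter.** At overlap zero, the admissible pairs are $(ab/b',b')$ with $b'\ge b$. In its three regimes, $E(ab/b',b')$ equals
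$$1-4ab+2b'^2,\qquad 4b'-2b'^2-4ab,\qquad 2(1-ab/b')^2 .$$
Each expression is nondecreasing in $b'$ on its regime. So $E(ab/b',b')\ge E(a,b)$.

At overlap $x_1$, the first parameter moves by at most $\kappa x_1$. Given $\delta>0$, (19) and uniform continuity provide $x_1\in(0,x)$ such that $J(x_1)\le L^{-E(a,b)+\delta}$ for large $L$. Therefore
$$\alpha_\star(x)\ge\frac{x_1^2}{\theta^2J(x_1)}\ge L^{E(a,b)-\delta-o(1)},$$
which proves the formula for the exponent.

**From overlap to risk.** Fix $0<x<(1-a)/\kappa$. An adapter of overlap below $x$ has $a'\le a+\kappa x<1$ in the limit $d\to\infty$. The mean weight $\mathbb Ep_I$ is nondecreasing in $a'$. For $a'\ge0$, it is at most the success probability of the Bayes guess of $I$, which is the token of largest height. At $a'=a+\kappa x<1$, that probability tends to zero. Hence $\mathcal L\ge1-2\,\mathbb Ep_I\ge1-o(1)$.

Conversely, if $\alpha>\alpha_\star(1/2)$, Appendix D.2 produces a unit vector $\hat\omega$ with $\hat\omega\cdot\omega_\star>1/2$. The rank-one adapter $w=\varepsilon\theta\hat\omega$ satisfies (9), so its risk is at most $1/L$ by Lemma 3. ∎
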